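# A Near-Quadratic Strongly Polynomial Algorithm for the Simple Equal Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simple equal flow problem asks for a minimum cost flow in which all arcs of a given set $R$ carry a common amount. We solve it deterministically in $O(m\log n\log K\,(m+n\log n))$ arithmetic operations, where the network has $n$ nodes and $m$ arcs and $K=|R|+1$. Costs, supplies and finite capacities may be arbitrary real numbers. The bound is strongly polynomial and is within a factor $O(\log K)$ of Orlin's bound for the ordinary minimum cost flow problem. The earlier strongly polynomial bounds known to us are at least of order $nm^2$. For integer supplies and capacities, an optimal integer flow can be found in the same time using one rounding operation. We also treat proportionate flows with positive integer ratios. For any fixed number $k$ of equal flow sets, we solve the real-valued problem in $O(m\log^{k+1}n\,(m+n\log n))$ time.

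## 1. INTRODUCTION

Let $G=(N,A)$ be a connected directed network with $n$ nodes, $m$ arcs and no parallel arcs. Arc $(i,j)$ has a real cost $c_{ij}$ and a finite capacity $u_{ij}\ge0$. Node $i$ has a real supply $b_i$, and the supplies sum to zero. Given a nonempty set $R\subseteq A$, the *simple equal flow problem* is

$$\text{Minimize }\sum_{(i,j)\in A}c_{ij}x_{ij}\tag{1a}$$

subject to

$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\quad\text{for all }i\in N,\tag{1b}$$

$$0\le x_{ij}\le u_{ij}\quad\text{for all }(i,j)\in A,\tag{1c}$$

$$x_{ij}=\lambda\quad\text{for all }(i,j)\in R,\tag{1d}$$

where $\lambda$ is also a variable. We write $K=|R|+1$ and $S=m+n\log n$. Each arithmetic operation or comparison takes unit time.

Ahuja, Orlin, Sechi and Zuddas [1997] introduced this problem to model a water supply system. For integer supplies and capacities bounded by $U$, they gave a binary search algorithm that solves $O(\log(nU))$ minimum cost flow problems, and a capacity scaling algorithm with the bound $O(mS\log(nU))$. Combined with the algorithms of Chen et al. [2022] or Wice [2026], binary search takes almost linear time when all data are polynomially bounded integers. All of these bounds grow with the length of the numbers.

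The known strongly polynomial bounds are much larger. The journal version, Ahuja et al. [1999], obtains $O((mS\log n)^2)$ by the parametric search of Megiddo [1979]; we quote this bound from Haese, Heller and Krumke [2021]. Batching the comparisons as in Megiddo [1983] lowers it. However, the simulated algorithm still has on the order of $m$ sequential stages, each calling for a minimum cost flow, so the bound remains at least cubic in $m$. The general method of Tardos [1986], as improved by Dadush, Natura and Végh [2020], has a bound of at least order $nm$ on the number of calls to an approximate solver. By contrast, Orlin [1993] solves the minimum cost flow problem, which is the case $|R|=1$, in $O(mS\log n)$ time.

Several equal flow sets were considered by Ali, Kennington and Shetty [1988], Calvete [2003], and Meyers and Schulz [2009]. A fixed number of sets can be handled by multidimensional parametric search (Norton, Plotkin and Tardos [1992]), with an exponent that grows with the number of sets.

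In this paper we solve (1) in
$$O(mS\log n\log K)$$
time (Theorem 1). Up to logarithmic factors, this improves the strongly polynomial bounds above by a factor of at least $n$. It equals Orlin's bound when $|R|$ is bounded. It is smaller than the capacity scaling bound whenever $\log U$ grows faster than $\log n\log K$. We claim no improvement over the weakly polynomial algorithms on short integer data.

The algorithm works in rounds. A round moves $\lambda$ to the median of the values at which individual node supplies vanish. From the arc flows there, it learns the distance to the optimal $\lambda$ within a polynomial factor. It then bisects, ignoring small supplies, until it can merge a constant fraction of the nodes whose supplies it has used. These merges pay for the round.

The parametric formulation is that of Ahuja et al. [1997]. Scaling with contraction of arcs of large flow is due to Orlin [1993], and the median step follows the prune-and-search idea of Megiddo [1984]. The new ingredients are the search for the scale of the optimum and the rule that balances the work of a round against its merges.

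Sections 2 and 3 develop the tools, and Section 4 gives the algorithm. Section 5 treats integer and proportionate flows. Section 6 treats a fixed number of equal flow sets.

## 2. THE PARAMETRIC PROBLEM

### 2.1 Problem Reformulation

Let $\gamma=\sum_{(i,j)\in R}c_{ij}$ and $u_R=\min_{(i,j)\in R}u_{ij}$. For $i\in N$, let $d_i$ be the number of arcs of $R$ leaving $i$ minus the number entering $i$. We delete $R$ and build an uncapacitated network $H=(V,E)$ as follows. New nodes have $d=0$ unless stated otherwise.

1. Replace each remaining arc $(i,j)$ by a node $w$ with $b_w=-u_{ij}$, an arc $(i,w)$ of cost $c_{ij}$, and an arc $(j,w)$ of cost zero. Increase $b_j$ by $u_{ij}$. The two new arcs carry $x_{ij}$ and $u_{ij}-x_{ij}$.
2. Add nodes $p,p',w_R$ with $(b,d)$ equal to $(0,-1)$, $(u_R,1)$ and $(-u_R,0)$. Add zero-cost arcs $(p,w_R)$ and $(p',w_R)$, which carry $\lambda$ and $u_R-\lambda$.
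3. Add a node $s$ of supply zero, joined in both directions to every other node by *artificial* arcs of cost $M=1+2K(|\gamma|+\sum|c_{ij}|)$.

Let $\partial x$ denote the vector of net outflows of $x$. We obtain the program

$$\text{Minimize } cx+\gamma\lambda\quad\text{subject to}\quad \partial x=b-\lambda d,\quad x\ge0.\tag{2}$$

For a vector $q$ on $V$, put $q(B)=\sum_{v\in B}q_v$ and $\|q\|=\frac12\sum_v|q_v|$. All our supply vectors sum to zero, so $|q(B)|\le\|q\|$. The vector $d$ is integer and $\|d\|\le K$. Let $\nu=O(m)$ be the larger of the numbers of nodes and arcs of $H$.

A *circuit* is a nonzero solution of $\partial x+\lambda d=0$ with minimal support. Every solution of this system is a sum of circuits that agree with it in sign, and no more circuits than variables are needed. By Cramer's rule, each circuit is a multiple of an integer vector whose nonzero entries are subdeterminants of the system, up to sign. Expansion along the column $d$ bounds these by $2K$.

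**Lemma 1.** *Program (2) has a nonempty bounded set of optimal solutions. If (1) is feasible, they use no artificial arc and so solve (1). Otherwise they all use an artificial arc.*

**Proof.** By the choice of $M$, a circuit has positive cost if its artificial entries are nonnegative and not all zero.

Consider a solution of $\partial x+\lambda d=0$, $x\ge0$, that uses no artificial arc. Conservation at the nodes $w$ and $w_R$ gives $x=0$, and conservation at $p$ then gives $\lambda=0$. Hence every nonzero recession direction of (2) has positive cost. Since $H$ is strongly connected, (2) is feasible, and the first claim follows.

Solutions of (1) correspond to solutions of (2) without artificial flow. Suppose that $z'$ is such a solution and that a solution $z$ has artificial flow. Then some circuit in the decomposition of $z-z'$ has positive cost, and subtracting it from $z$ gives a cheaper feasible solution. ♦

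Node potentials $\pi$ are *feasible* if $c^\pi_{ij}=c_{ij}-\pi_i+\pi_j\ge0$ on all arcs. An arc is *tight* if $c^\pi_{ij}=0$. Feasible potentials are obtained by setting $\pi_w=|c_{ij}|$ at the node replacing $(i,j)$, and $\pi=0$ elsewhere.

To *contract* a set of tight arcs, we first replace $c$ by $c^\pi$ and $\gamma$ by $\gamma-d\cdot\pi$. This changes the objective by a constant. We then merge the endpoints of these arcs, add up their entries of $b$ and $d$, and delete loops. The result is again a program of the form (2). Its network is strongly connected, zero potentials are feasible, and $\|d\|\le K$. We keep the initial values of $\nu$ and $K$ throughout.

**Property 1.** *In $H$ and its contractions, a simple path has $O(n)$ arcs. A shortest path computation in a residual network with nonnegative reduced costs takes $O(S)$ time.*

Indeed, at most $n+3$ nodes contain a member of $N\cup\{p,p',s\}$. The other nodes are pairwise nonadjacent and have four incident arcs each. We bypass each of them, except the source of the search, by $O(1)$ shortcuts and apply the algorithm of Fredman and Tarjan [1987].

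### 2.2 Locating the Optimum from an Inexact Flow

A *pair* $(x,\pi)$ consists of feasible potentials $\pi$ and a flow $x\ge0$ that is positive only on tight arcs. Thus $x$ has minimum cost for its own supply vector $\partial x$.

Put $q^\lambda=b-\lambda d$ and $\sigma(\pi)=\gamma-d\cdot\pi$. By duality, the optimal value of (2) for fixed $\lambda$ is

$$g(\lambda)=\max\{b\cdot\pi+\lambda\sigma(\pi):\pi\text{ feasible}\}.$$

The function $g$ is convex and piecewise linear. If $\pi$ attains the maximum, we call it *optimal at* $\lambda$. It then forms a pair with every optimal flow for $q^\lambda$, and $\sigma(\pi)$ is a subgradient of $g$ at $\lambda$. Both one-sided derivatives of $g$ arise in this way. Let $\lambda^*$ be the smallest minimizer of $g$, and let $q^*=q^{\lambda^*}$.

A *level set* of $\pi'-\pi$ is a set $\{v:\pi'_v-\pi_v\ge\theta\}$. Since $d(V)=0$,

$$d\cdot(\pi'-\pi)=\int_{-\infty}^{\infty}d(\{v:\pi'_v-\pi_v\ge\theta\})\,\mathrm d\theta.\tag{3}$$

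The next lemma is a form of the standard proximity argument for network flows.

**Lemma 2.** *Let $(x,\pi)$ and $(x',\pi')$ be pairs.*

*(a) Every level set $B$ of $\pi'-\pi$ satisfies $\partial x(B)\le0\le\partial x'(B)$.*

*(b) Every arc $e$ with $x_e>\|\partial x'-\partial x\|$ is tight for $\pi'$.*

**Proof.** Put $\varphi=\pi'-\pi$. If $x_{ij}>0$, then $\pi_i-\pi_j=c_{ij}\ge\pi'_i-\pi'_j$, so $\varphi_i\le\varphi_j$. Hence $x$ sends nothing out of $B$. Symmetrically, $x'$ sends nothing into $B$. This proves (a).

If $x_{ij}>0$ and $(i,j)$ is not tight for $\pi'$, then $\varphi_i<\varphi_j$, so $(i,j)$ enters some level set $B$. Therefore $x_{ij}\le-\partial x(B)\le\partial x'(B)-\partial x(B)$, which proves (b). ♦

**Lemma 3.** *Let $(x,\pi)$ be a pair with $\|\partial x-q^\lambda\|\le\eta$. If $\sigma(\pi)\ge0$, then $\lambda^*\le\lambda+\eta$. If $\sigma(\pi)<0$, then $\lambda^*\ge\lambda-\eta$.*

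**Proof.** Let $\pi'$ be optimal at $\mu$. By Lemma 2(a), each level set $B$ of $\pi'-\pi$ satisfies
$$0\le q^\mu(B)-\partial x(B)\le\eta-(\mu-\lambda)d(B).$$
If $\mu>\lambda+\eta$, then $d(B)<1$, so $d(B)\le0$ by integrality. By (3), $\sigma(\pi')\ge\sigma(\pi)$. Thus if $\sigma(\pi)\ge0$, then $g$ has a nonnegative subgradient at every such $\mu$, and $\lambda^*\le\lambda+\eta$.

If $\mu<\lambda-\eta$, we obtain $d(B)\ge0$ and $\sigma(\pi')\le\sigma(\pi)$ in the same way. This gives the second claim. ♦

## 3. FLOW PROBLEMS WITH FEW SUPPLIES

We need two subroutines whose work is proportional to the number of nonzero supplies. Both consist of scaling phases in the style of Orlin [1993].

### 3.1 A Scaling Phase

A phase receives a pair $(x,\pi)$, a target supply vector $q$, a number $\Delta>0$, and a forest $F\subseteq E$. The components of $(V,F)$ are called *blocks*. Arcs between different blocks must carry multiples of $\Delta$. A block $B$ is *heavy* if $|q(B)|\ge\Delta/\nu$, and *light* otherwise. The phase has three steps.

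*Rounding.* Round $q(B)$ to zero for light blocks. For heavy blocks, round it up or down to a multiple of $\Delta$, keeping the total zero. This is possible because the light blocks have total absolute supply less than $\Delta$. Apply the change in each block at one node where $q$ is nonzero, and call the result $\tilde q$. If there are $\alpha$ heavy blocks and $q$ has at most $a$ nonzero entries, then

$$\|\tilde q-q\|\le\tfrac12\Delta\min\{\alpha+1,\,a\}.\tag{4}$$

*Gathering.* Change the flow on $F$ so that $\tilde q-\partial x$ vanishes at all but one node of each block. Its entries are then multiples of $\Delta$.

*Augmenting.* While $\partial x\ne\tilde q$, send $\Delta$ units along a shortest residual path from a node where $\tilde q-\partial x$ is positive to one where it is negative. Subtract the shortest path distances from $\pi$ each time. Arcs outside $F$ with both ends in one block are ignored.

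**Lemma 4.** *Let $\xi=\|\tilde q-\partial x\|$ at the start of a phase, and suppose that every arc of $F$ carries more than $2\xi$. Then the phase ends with a pair satisfying $\partial x=\tilde q$, and no arc flow changes by more than $2\xi$. The number of augmentations is*
$$\frac1{2\Delta}\sum_B|\tilde q(B)-\partial x(B)|\le\frac{\xi}{\Delta},$$
*where the sum is over blocks. The phase takes $O(S)$ time plus $O(S)$ per augmentation.*

**Proof.** Gathering changes an arc of $F$ by the sum of $\tilde q-\partial x$ over a subtree, hence by at most $\xi$. Each augmentation lowers $\sum_B|\tilde q(B)-\partial x(B)|$ by $2\Delta$, so the augmentations send at most $\xi$ in total. The arcs of $F$ therefore stay positive. Any other arc traversed backwards carries a positive multiple of $\Delta$.

Shortest path augmentation preserves the pair conditions (Ahuja, Magnanti and Orlin [1993], Section 9.7). Distances are constant on each block, so ignored arcs keep their reduced costs.

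Finally, we round $q(B)$ by stepping from $\partial x(B)$ in units of $\Delta$. This takes $O(\nu)$ steps plus $O(1)$ per augmentation, and needs no floor operation. ♦

A *forest pair* is a pair in which the support of $x$ has no undirected cycle. Any pair can be made a forest pair without changing $\partial x$ or $\pi$. We insert the arcs of the support one at a time, and push flow around each cycle that forms until one of its arcs is empty. With the dynamic trees of Sleator and Tarjan [1983], this takes $O(\nu)$ time plus $O(\log n)$ per arc of the support.

### 3.2 Exact Solution

The following is Orlin's algorithm, analyzed in terms of the number of nonzero supplies.

**Lemma 5.** *Suppose that $q$ has at most $a\ge1$ nonzero entries. Given feasible potentials, we can find a forest pair with $\partial x=q$ in $O(aS\log n)$ time.*

**Proof.** Assume $q\neq0$. Start with $x=0$, $F=\emptyset$ and $\Delta=\max_v|q_v|$. After each phase, add arcs to $F$ one at a time as long as some arc between different blocks carries more than $4\nu\Delta$. Then choose the next scale $\Delta'$ as follows.

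- If some arc between blocks carries flow, put $\Delta'=\Delta/2$.
- Otherwise put $\Delta'=\min\{\Delta/2,\max_B|q(B)|\}$.

If $\Delta'=0$, gather once more with $\tilde q=q$, convert to a forest pair, and stop.

*Correctness.* After the phase with scale $\Delta$, every arc of $F$ carries more than $4\nu\Delta$. To see that this persists, note that the next phase has $\xi\le\nu\Delta$ by (4). Lemma 4 therefore applies and leaves more than $2\nu\Delta\ge4\nu\Delta'$ on these arcs. The same bound covers the last gathering step, which gives $\partial x=q$.

*Augmentations in a phase.* Suppose that a phase has $\alpha$ heavy blocks and its predecessor had $\alpha'$. If the scale was halved, then (4) gives $O(\alpha+\alpha'+1)$ augmentations. Otherwise, and also in the first phase, all blocks start with $\partial x(B)=0$ and $|q(B)|\le\Delta$. There are then $O(\alpha+1)$ augmentations. It suffices to show that the sum of $\alpha+1$ over all phases is $O(a\log\nu)$.

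*Heavy blocks.* Call the intersection of a block with the support of $q$ its *trace*. The nonempty traces that ever occur form a laminar family, so there are fewer than $2a$ of them. After $F$ is enlarged at scale $\Delta$, every block satisfies
$$|q(B)|\le|\partial x(B)|+\nu\Delta\le5\nu^2\Delta.$$
A heavy block stays heavy while its trace is unchanged, and this inequality forces the trace to change within $O(\log\nu)$ phases. Hence the sum of $\alpha$ is $O(a\log\nu)$.

*Phases with $\alpha=0$.* Consider a maximal run of such phases, the first having scale $\Delta$. After that phase, $\partial x(B)=0$ for all blocks, so the rest of the run performs no augmentation. Each positive flow between blocks is at least $\Delta$, so after $O(\log\nu)$ further phases none remains between blocks. The algorithm then stops, or the next phase has a heavy block. A trace that is heavy just after such a run has never been heavy before. So there are at most $2a$ runs, each of length $O(\log\nu)$. ♦

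### 3.3 Reoptimization

**Lemma 6.** *Let $(x,\pi)$ be a forest pair, and let $\partial x$ and $q$ have at most $a\ge1$ nonzero entries each. Suppose that $\|\partial x-q\|\le4K\varepsilon$, where $\varepsilon>0$. In $O(aS\log K)$ time we can find a forest pair $(x',\pi')$ such that $\|\partial x'-q\|\le\varepsilon$ and $\partial x'$ vanishes wherever $q$ does.*

**Proof.** Every leaf of the support of $x$ has $\partial x_v\ne0$. Cut the support at the nodes with $\partial x_v\ne0$ and at the nodes of degree at least three. This gives fewer than $2a$ directed paths, each carrying a constant flow.

Let $\Delta_0=4K\varepsilon/a$, and let $F$ consist of the arcs carrying more than $16a\Delta_0$. Round the flow on the paths outside $F$ down to multiples of $\Delta_0$, which takes $O(a)$ steps per path. Now $\|\partial x-q\|\le3a\Delta_0$.

Run phases with this fixed $F$ and with $\Delta=\Delta_0,\Delta_0/2,\dots$, stopping after a phase with $a\Delta\le\varepsilon$. By (4), each phase has $\xi\le4a\Delta$. By induction, the arcs of $F$ carry more than $16a\Delta$ when it starts. Lemma 4 thus applies to each of the $O(\log K)$ phases, and each performs at most $4a$ augmentations.

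By Property 1, the final support has $O(an\log K)$ arcs. The conversion to a forest pair therefore also takes $O(aS\log K)$ time. ♦

## 4. THE CONTRACTION ALGORITHM

A node $v$ of the current network is *parametric* if $d_v\ne0$, and *ordinary* otherwise. It is a *terminal* if $(b_v,d_v)\ne(0,0)$. Let $h$ be the number of parametric nodes. We have $h\ge1$, because a linear function has no smallest minimizer. Put $P=2\nu K$. For $\tau>0$, define

$$a(\tau)=h+\big|\{v\text{ ordinary}:|b_v|\ge\tau\}\big|.$$

A *truncation at* $\tau$ moves the supplies of some ordinary nodes with $|b_v|\le\tau$ to a fixed parametric node. The resulting vector $\hat b$ satisfies $\|\hat b-b\|\le\nu\tau$.

The basic operation is *compare*$(\lambda,\eta)$, where $\eta>0$. It takes a truncation $\hat b$ at $\eta/P$, so that $\|\hat b-b\|\le\eta/2$. It then applies Lemma 6 with target $\hat b-\lambda d$ and $\varepsilon=\eta/2$. The resulting pair has $\|\partial x-q^\lambda\|\le\eta$. By Lemma 3, we obtain a correct answer of the form

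$$\text{“}\lambda^*\le\lambda+\eta\text{”}\qquad\text{or}\qquad\text{“}\lambda^*\ge\lambda-\eta\text{”}.$$

For each call we will specify the truncation and the starting pair. A round has the four steps described below.

### 4.1 Step 1: Choosing the Starting Point

Let $\lambda^0$ be a median of the ratios $b_v/d_v$ over the parametric nodes. Let $t^*=|\lambda^*-\lambda^0|$, which the algorithm does not know. At least half of the ratios lie at $\lambda^0$ or on the side of it away from $\lambda^*$. Since $|d_v|\ge1$, we have the following.

**Property 2.** *At least $h/2$ parametric nodes satisfy $|q^*_v|\ge t^*$.*

Let $\beta$ be the $h$-th largest value of $|b_v|$ among ordinary nodes, or zero if there are fewer than $h$ such nodes. Let $b^0$ be the truncation at $\beta$ that keeps only the $h$ largest ordinary supplies, or all of them if there are fewer. By Lemma 5, we compute a forest pair $(x^0,\pi^0)$ with $\partial x^0=b^0-\lambda^0d$ in $O(hS\log n)$ time.

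The arc flows of $x^0$ contain the order of magnitude of $t^*$.

**Lemma 7.** *Either $t^*\le P\beta$, or some arc $e$ satisfies $x^0_e/P\le t^*\le Px^0_e$.*

**Proof.** Suppose that $t^*>P\beta$. Then $\|\partial x^0-q^{\lambda^0}\|\le\nu\beta\le t^*/2$.

The left derivative of $g$ at $\lambda^*$ is negative and the right derivative is nonnegative. So there are potentials $\pi',\pi''$, both optimal at $\lambda^*$, with $\sigma(\pi')\ne\sigma(\pi'')$. By (3), some level set $B$ of $\pi''-\pi'$ has $d(B)\ne0$. Lemma 2(a), applied to two pairs with the same flow, gives $q^*(B)=0$. Hence
$$|q^{\lambda^0}(B)|=t^*|d(B)|\ge t^*,\qquad\text{and so}\qquad|\partial x^0(B)|\ge t^*/2.$$
Some arc $e$ with exactly one end in $B$ therefore has $x^0_e\ge t^*/(2\nu)\ge t^*/P$.

The function $\pi''-\pi'$ differs at the two ends of $e$, so $e$ is not tight for both $\pi'$ and $\pi''$. Lemma 2(b) now gives $x^0_e\le\|\partial x^0-q^*\|\le Kt^*+t^*/2\le Pt^*$. ♦

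### 4.2 Step 2: Finding the Scale

Put $y_0=P\beta$. Let $y_1<\dots<y_\ell$ be the distinct numbers $x^0_e/(4P)$ that exceed $y_0$, and put $y_{\ell+1}=\infty$.

To *test* an index $i\in\{1,\dots,\ell\}$, we call compare$(\lambda^0+2y_i,y_i)$ and compare$(\lambda^0-2y_i,y_i)$. Both calls use the truncation $b^0$, which is allowed because $\beta\le y_i/P$. Both start from $(x^0,\pi^0)$. The target is within $2Ky_i=4K\varepsilon$ of $\partial x^0$, so Lemma 6 applies with $a=2h$.

If either answer places $\lambda^*$ at distance at least $y_i$ from $\lambda^0$, we label $i$ *far*. Otherwise the two answers give $t^*\le3y_i$, and we label $i$ *near*. We label $0$ far and $\ell+1$ near by convention.

Binary search finds a far index $i$ such that $i+1$ is near; the labels need not be monotone for this. It uses $O(\log\nu)$ tests. Put $y=y_i$.

**Lemma 8.**

*(a) $t^*\le4P^2y$.*

*(b) If $0<\tau\le y/P$, then at least $a(\tau)/2$ nodes satisfy $|q^*_v|\ge\tau$.*

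**Proof.** (a) If $t^*\le P\beta$, then $t^*\le y_0\le y$. Otherwise take the arc $e$ of Lemma 7. We have $x^0_e/(4P)\le t^*/4<y_{i+1}$. By the definition of the list, $x^0_e/(4P)\le y_i$. Hence $t^*\le Px^0_e\le4P^2y$.

(b) An ordinary node has $q^*_v=b_v$, so all $a(\tau)-h$ ordinary nodes counted by $a(\tau)$ qualify. If $i\ge1$, then $t^*\ge y\ge\tau$, and Property 2 supplies $h/2$ more nodes. If $i=0$, then $\beta=y/P\ge\tau$, so $a(\tau)-h\ge h$. The claim follows in both cases. ♦

If $y=0$, then $\lambda^*=\lambda^0$ and the search is over. For the remaining two steps, assume $y>0$.

### 4.3 Step 3: Bisection

We maintain $\lambda$ and $\delta$ with $|\lambda^*-\lambda|\le\delta$, starting from $\lambda=\lambda^0$ and $\delta=4P^2y$. An iteration calls compare$(\lambda,\delta/2)$, truncating all ordinary nodes with $|b_v|<\delta/(2P)$. We stop after this call if

$$P^2\delta\le y/P\qquad\text{and}\qquad a\!\left(\frac{\delta}{2P}\right)\le2\,a(P^2\delta).\tag{5}$$

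Otherwise the answer confines $\lambda^*$ to $[\lambda-\delta,\lambda+\delta/2]$ or to $[\lambda-\delta/2,\lambda+\delta]$. We move $\lambda$ to the midpoint of that interval and replace $\delta$ by $3\delta/4$.

Here $\varepsilon=\delta/4$, so Lemma 6 requires a starting pair within $K\delta$ of the target. The first call starts from $(x^0,\pi^0)$, which is within $\nu\beta+\delta/4\le K\delta$. Each later call starts from the previous pair, which is within
$$\tfrac23\delta+\tfrac13K\delta+\tfrac14\delta\le K\delta.$$
The three terms are the previous error, the change in $\lambda$, and the new truncation. We have used $K\ge2$.

Let $\delta_j$ be the value of $\delta$ in iteration $j$, and let $a_j=a(\delta_j/(2P))$. The sequence $a_j$ is nondecreasing and $a_1\ge h$. Thus iteration $j$ involves supply vectors with at most $2a_j$ nonzero entries, and it takes $O(a_jS\log K)$ time.

**Lemma 9.** *The bisection stops. If $\tau=P^2\delta$ for the final $\delta$, then $\sum_ja_j=O(a(\tau)\log P)$.*

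**Proof.** Let $L=O(\log P)$ be the least integer with $(4/3)^L\ge4P^5$. For $j>L$,
$$P^2\delta_j\le\frac{\delta_{j-L}}{4P^3}\le\min\left\{\frac yP,\ \frac{\delta_{j-L}}{2P}\right\}.$$
So the first condition in (5) holds, and $a(P^2\delta_j)\ge a_{j-L}$. If the bisection does not stop at such a $j$, it follows that $a_j>2a_{j-L}$. Since $1\le a_j\le\nu$, it stops at some iteration $J$.

Within each residue class modulo $L$, the terms $a_j$ with $j<J$ at least double at each step. Hence $\sum_{j\le J}a_j\le(2L+1)a_J$. Finally, $a_J\le2a(\tau)$ by (5). ♦

### 4.4 Step 4: Contraction

Let $(x,\pi)$ be the last pair computed in Step 3. We contract all arcs with $x_e>P\delta$.

**Lemma 10.** *The contraction preserves $\lambda^*$. Every node with $|q^*_v|\ge\tau=P^2\delta$ is a terminal and is merged with another terminal.*

**Proof.** For $|\mu-\lambda^*|\le\delta$, we have $\|\partial x-q^\mu\|\le\delta/2+2K\delta\le P\delta$. By Lemma 2(b), the contracted arcs are tight for all potentials optimal at $\mu$.

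Up to an additive constant, contraction restricts the maximum defining $g$ to the potentials for which these arcs are tight. So the old and new functions agree, up to that constant, on a neighborhood of $\lambda^*$. Both are convex, so they have the same smallest minimizer.

Let $B$ be the set of nodes forming one node of the new network. Every arc with exactly one end in $B$ carries at most $P\delta$. Therefore
$$|q^*(B)|\le|\partial x(B)|+P\delta\le(\nu+1)P\delta<\tau.$$
A node $v$ with $q^*_v\ne0$ is a terminal. If it is the only terminal in $B$, then $q^*(B)=q^*_v$, and so $|q^*_v|<\tau$. ♦

### 4.5 Algorithmic Description and Running Time

Figure 1 summarizes the method.

```
algorithm contraction;
begin
    repeat
        choose the median λ0 and compute the flow x0;          (Step 1)
        find y by binary search over the arc flows of x0;      (Step 2)
        if y > 0 then
        begin
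            bisect from λ = λ0 and δ = 4P²y until (5) holds;   (Step 3)
            contract every arc whose flow exceeds Pδ;          (Step 4)
        end;
    until y = 0;
    compute an optimal flow for λ = λ0 in the uncontracted network;
end;
```

**Figure 1. The contraction algorithm.**

Consider a round with $y>0$. Steps 1 and 2 take $O(hS\log n\log K)$ time, including $O(\nu\log\nu)$ for sorting. Since $h\le a(\tau)$, Lemma 9 bounds the time for the whole round by
$$O\big(a(\tau)\,S\log P\log K\big).$$

By (5), we have $\tau\le y/P$. Lemmas 8(b) and 10 then show that at least $a(\tau)/2$ terminals are each merged with another terminal. So the number of terminals falls by at least $a(\tau)/4$. Consequently the algorithm terminates, and the values $a(\tau)$ sum to at most $4\nu$.

The last round takes $O(\nu S\log n\log K)$ time. The final flow is computed by Lemma 5 in $O(\nu S\log n)$ time, and Lemma 1 converts it into the answer to (1). The total is $O(\nu S\log P\log K)$, where $\nu=O(m)$ and $\log P=O(\log n)$.

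For rational input, all numbers have polynomial length. The entries of $b$ and $d$ in every round are sums of initial entries. Flows, scales and trial values of $\lambda$ are derived from them by polynomially many additions, and by multiplications and divisions by integers of polynomial length that do not depend on the flows. They are discarded at the end of the round. Potentials and modified costs are integer combinations of the input costs. Once we normalize $\pi_s=0$, they are bounded by a polynomial in $\nu$ times $M$, because the network is strongly connected.

We have proved the following.

**Theorem 1.** *For arbitrary real costs and supplies and finite capacities, the contraction algorithm finds an optimal solution of the simple equal flow problem, or detects infeasibility, in*
$$O\big(m\log n\,\log(|R|+1)\,(m+n\log n)\big)$$
*time. The algorithm is deterministic and strongly polynomial.*

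## 5. INTEGER AND PROPORTIONATE FLOW PROBLEMS

Suppose that supplies and capacities are integers and that an integer flow is required. We use the rounding argument of Ahuja et al. [1997]. The feasible values of $\lambda$ in (1) form an interval, on which the optimal cost is convex. Each feasible integer $\lambda$ admits an integer optimal flow.

It therefore suffices to solve two minimum cost flow problems, at $\lfloor\lambda^*\rfloor$ and $\lceil\lambda^*\rceil$, and keep the cheaper feasible solution. If neither is feasible, there is no integer solution. The forest flows returned by Lemma 5 are integer for integer supplies.

In the *proportionate flow problem*, (1d) is replaced by $x_{ij}=\rho_{ij}\lambda$ for $(i,j)\in R$. We assume that the ratios $\rho_{ij}$ are positive integers, and we put $K=1+\sum\rho_{ij}$. Weight each arc of $R$ by $\rho_{ij}$ in the definitions of $d$ and $\gamma$, and put $u_R=\min u_{ij}/\rho_{ij}$.

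Then $d$ is integer and $\|d\|\le K$, so the analysis above gives the time bound $O(mS\log(nK)\log K)$. For $K\le n$, this is $O(mS\log n\log K)$. For $K>n$, we use Lemma 5 in place of Lemma 6 in each comparison. The time is then $O(mS\log(nK)\log n)$, which is again $O(mS\log n\log K)$.

**Theorem 2.** *For integer supplies and capacities, the integer simple equal flow problem can be solved within the bound of Theorem 1, using one rounding operation. The real-valued proportionate flow problem with positive integer ratios can be solved in $O(mS\log n\log K)$ time, where $K=1+\sum\rho_{ij}$.*

## 6. SEVERAL EQUAL FLOW SETS

Now let $R_1,\dots,R_k$ be disjoint nonempty sets of arcs, each with its own common flow value. The number $k$ is fixed, and hidden constants may depend on it.

### 6.1 Problem Reformulation

Apply Section 2.1 with one variable and one copy of $p,p',w_R$ for each set. The column $d$ becomes an integer matrix $D$ with $k$ columns, and all subdeterminants are at most $(2m+2)^k$. Use this number in place of $2K$, and $\sum_i|\gamma_i|$ in place of $|\gamma|$, in the definition of $M$. Lemma 1 and Property 1 then hold with the same proofs.

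For an induction on $k$, we consider the following programs on $H$ and its contractions:

$$\text{Lexicographically minimize }(cx+\gamma\cdot\lambda,\ \Gamma\lambda)\quad\text{subject to}\quad\partial x+D\lambda=b,\quad x\ge0.\tag{6}$$

Here $D$ has zero column sums and integer entries of size $\nu^{O(1)}$. The matrix $\Gamma$ has $O(1)$ rows and independent columns; initially it is the identity. We assume that an optimum exists. Its part $\lambda^*$ is then unique, and we put $q^*=b-D\lambda^*$. A node is now parametric if its row $D_v$ is nonzero, and it is a terminal if $(b_v,D_v)\ne0$.

These programs are always feasible, so the existence of an optimum depends only on the recession cone. It therefore survives a change of $b$ or the fixing of a variable $\lambda_i$.

We use two published results.

*Sensitivity* (Cook, Gerards, Schrijver and Tardos [1986]). Consider a linear program with $\nu'$ variables and an integer matrix whose subdeterminants are at most $\Theta$ in absolute value. Suppose that each right-hand side changes by at most $\varepsilon$ and that both programs have optima. Then every optimum of one is within $\ell_\infty$-distance $\nu'\Theta\varepsilon$ of an optimum of the other. This applies to (6), because for finitely many programs a single weighted sum of the objectives has the same optimal solutions as the lexicographic objective.

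*Nets* (Matoušek [1995]). Given $h$ points in a space of fixed dimension, one can find deterministically, in $O(h)$ time, a subset of $O(1)$ points that meets every slab containing at least $h/2$ of them. A slab is the closed region between two parallel hyperplanes.

### 6.2 The Induction

**Lemma 11.** *For fixed $k\ge0$, suppose that (6) has at most $a\ge1$ terminals. Given feasible potentials, we can find $\lambda^*$ and a pair with $\partial x=q^*$ in $O(aS\log^{k+1}n)$ time.*

**Proof.** The case $k=0$ is Lemma 5. Let $k\ge1$. Since an optimum exists and is unique in $\lambda$, we have $D\ne0$.

We first describe a *trial round* based on a parametric node $v$. Reorder the columns so that $D_{v1}\ne0$. For each $j>1$, replace column $j$ by $D_{v1}$ times column $j$ minus $D_{vj}$ times column 1. Transform $\gamma$ and $\Gamma$ accordingly. This is an invertible change of the variables $\lambda$, and we undo it after the trial. Row $v$ is now $(D_{v1},0,\dots,0)$.

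Let $\kappa=\nu^{O(1)}$ be at least $\nu+k$ times the largest absolute subdeterminant, and put $P=2\kappa^2$. One value of $\kappa$ serves for all trials, because contraction does not increase the $\ell_1$-norm of a column.

The trial performs Steps 1–4 with $\lambda_1$ in the role of $\lambda$. Its starting point is $\lambda^0=b_v/D_{v1}$, so that
$$t^*=|\lambda^*_1-\lambda^0|\le|q^*_v|.$$
A *slice* is program (6) with $\lambda_1$ fixed. It is a program of the same type with $k-1$ columns, and we solve it recursively. In Step 1, $x^0$ is an optimal flow of the slice at $\lambda^0$ with supplies $b^0$. We must supply replacements for the comparison and for Lemmas 7 and 10.

*Comparison.* Let $\hat\lambda$ be the optimal parameter vector after a truncation at $\eta/P$. By sensitivity, $|\hat\lambda_1-\lambda^*_1|\le\kappa\nu\eta/P\le\eta/2$. To compare at a value $\mu$, solve the truncated slices at $\mu-\eta/2$ and $\mu+\eta/2$. If the first optimal value is lexicographically no larger than the second, then convexity and the uniqueness of $\hat\lambda$ give $\hat\lambda_1\le\mu+\eta/2$. Otherwise they give $\hat\lambda_1\ge\mu-\eta/2$. So we learn that $\lambda^*_1\le\mu+\eta$ or that $\lambda^*_1\ge\mu-\eta$, as required.

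*Lemma 7.* Suppose that $t^*>P\beta$. Let $\hat\lambda$ be optimal for the supplies $b^0$, and put $\hat t=|\hat\lambda_1-\lambda^0|$. By sensitivity, $|\hat t-t^*|\le\kappa^2\beta<t^*/2$.

Let $z^0$ be the solution of the slice from Step 1. Apply sensitivity to the slices at $\lambda^0$ and $\hat\lambda_1$. This gives an optimum $\hat z=(\hat x,\hat\lambda)$ for the supplies $b^0$ with $\|\hat z-z^0\|_\infty\le\kappa\hat t$.

Decompose $\hat z-z^0$ into at most $\nu+k$ circuits that agree with it in sign. One of them, $\zeta$, has a $\lambda_1$-entry of absolute value at least $\hat t/(\nu+k)$. By Cramer's rule, all nonzero entries of $\zeta$ have absolute value at least $\hat t/\kappa$.

The point $\hat z-\zeta$ is feasible and has a different $\lambda_1$, so it is strictly worse than $\hat z$. Thus $\zeta$ is an improving direction, and it must be blocked at $\hat z$. That is, some arc $e$ has $\zeta_e<0$ and $\hat x_e=0$. It follows that $\hat t/\kappa\le x^0_e\le\kappa\hat t$, and hence $x^0_e/P\le t^*\le Px^0_e$.

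*Lemma 10.* Let $(x,\pi)$ be the pair from either slice of the last comparison. The right-hand side of that slice is within $2\delta$, in each coordinate, of that of the untruncated slice at $\lambda^*_1$. So (6) has an optimal flow $x^*$ with $\|x-x^*\|_\infty\le2\kappa\delta\le P\delta$.

Every arc with $x_e>P\delta$ has $x^*_e>0$. Dropping the sign constraints on these arcs leaves $(x^*,\lambda^*)$ optimal, by convexity. After passing to the reduced costs $c^\pi$, dropping these constraints is equivalent to contracting the arcs. Hence $\lambda^*$ is preserved.

Every new node $B$ satisfies $|q^*(B)|=|\partial x^*(B)|\le2\nu P\delta<P^2\delta$. The merging claim follows as before.

*Work and progress of a trial.* Lemmas 8(a) and 9 now hold for every choice of $v$. Consider a trial with $y>0$ that reduces the number of terminals by $r_v$. Each of the $a(\tau)-h$ ordinary nodes counted by $a(\tau)$ is merged with another terminal, so $a(\tau)\le h+2r_v$. The recursive calls of the trial therefore have $O((h+r_v)\log n)$ terminals in total.

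Call $v$ *good* if at least $h/2$ parametric nodes $w$ have $|q^*_w|\ge|q^*_v|$. For a good $v$, Property 2 holds, and hence so does Lemma 8(b). In that case either $y=0$ or $r_v\ge h/4$.

*Choosing $v$.* Let $\theta$ be a median of the values $|q^*_w|$ over the parametric nodes. At least $h/2$ of the points $(b_w,D_w)$ lie in the slab $|b_w-D_w\lambda^*|\le\theta$, and each of these is good. So a net of these $h$ points contains a good node, although we do not know which one. We run a separate trial for each of the $O(1)$ nodes of the net.

If some trial finds $y=0$, we know $\lambda^*_1$ in its coordinates. One more recursive call, on the untruncated slice, gives $\lambda^*$. Lemma 5 then gives the required pair in the input network. The recursive calls in this last round have $O(a\log n)$ terminals in total.

Otherwise we keep the trial with the largest reduction $r$. Then $r\ge h/4$, so all trials of the round together use $O(r\log n)$ terminals in recursive calls.

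Summing over rounds, the recursive calls have $O(a\log n)$ terminals in total. By induction they take $O(aS\log^{k+1}n)$ time. The remaining work is $O(\nu\log\nu)$ per round and $O(\nu)$ per call, which is within this bound. ♦

The recursion has constant depth. Each level derives its data from those of its caller as in Section 4.5, so all numbers have polynomial length. Taking $a=\nu$ gives our last result.

**Theorem 3.** *For every fixed $k$, the real-valued minimum cost flow problem with $k$ equal flow sets and finite capacities can be solved by a deterministic strongly polynomial algorithm in $O(m\log^{k+1}n\,(m+n\log n))$ time.*
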